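# Best-Case Minimax Rates for the Functional Linear Cox Model with Ring-Averaged Exposure in a Bounded Study Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** In buffer studies of environmental exposure, the functional covariate is the average of one map over concentric rings around a person's address. We determine how accurately its effect can be estimated when the map and the distribution of addresses are as favourable as possible. The map takes values in $[0,1]$, the addresses lie in a fixed bounded region, and the radii lie in $[1,2]$. The coefficient function has Hölder smoothness $r>2$ and vanishes to order exactly $r$ at the buffer distance. Under standard conditions on censoring and covariates, the best minimax rates are $n^{-r/(2r+5/2)}$ for the coefficient function in $L^2$ and $n^{-1/(2r+5/2)}$ for the buffer distance. We prove lower bounds for all maps and address distributions, and construct examples that attain them. The examples depend on $n$, but a single fixed example loses only a logarithmic factor. If the address density obeys a fixed $L^p$ bound, then $2r+5/2$ becomes $2r+\min(3,\,7/2-1/p)$, with the rates determined up to a factor $n^{o(1)}$ when $1<p<\infty$.

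*Keywords: functional linear Cox regression model; buffer distance; minimax lower bound; circular means; trace norm.*

## 1 Introduction

Studies of the neighbourhood environment and health must decide how far from the home an exposure matters. One approach measures the exposure on concentric rings and lets its effect vary with the radius (Baek et al. 2016). Lee et al. (2024) developed this approach for survival outcomes. They fit a functional linear Cox model with smoothness and group bridge penalties, and they take the buffer distance to be the last radius at which the coefficient function $\beta$ is nonzero. For $\beta$ of smoothness $r>2$, their Theorem 1 states the rate $n^{-r/(2r+1)}$ for a local maximizer, both in $L^2$ and in the prediction seminorm. They state no rate for the buffer distance.

Recovering $\beta$ is an inverse problem. If the covariance eigenvalues decay like $j^{-a}$ and the smoothness class is aligned with the eigenfunctions, the minimax $L^2$ rate in functional linear regression is $n^{-r/(2r+1+a)}$ (Hall & Horowitz 2007, Yuan & Cai 2010). Qu et al. (2016) obtained optimal rates for the functional Cox model in a covariance-weighted norm. The end of the support of $\beta$ was studied by Hall & Hooker (2016) and Guan et al. (2020), and Comess et al. (2025) gave a Bayesian method for buffer radii. Goldenshluger et al. (2006) found optimal rates for a change-point observed through a convolution. The minimax results in this literature take the degree of ill-posedness as given. Boundedness of the covariate only makes the eigenvalues summable, so it allows every $a>1$.

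Ring averages of a shared map are more constrained than general bounded curves. In this paper, we show that in a bounded region they force an effective degree of ill-posedness of at least $3/2$, whatever the map and wherever people live, and that this value is attained. If the address density obeys a fixed $L^p$ bound, the smallest possible degree is

$$a_p=\min\{2,\ 5/2-1/p\}.$$

Thus strong clustering of addresses can improve the exponent, and the improvement disappears exactly at $p=2$. To our knowledge, these best-case rates have not been determined before.

The main tool is a trace-norm inequality for circular means. The closest results we know bound weighted norms of circular means when the measure on the centres satisfies a dimension condition (Wolff 1999, Liu 2019, Ham et al. 2021, Pang & Wang 2026). Without such a condition there need be no smoothing, since a radial map gives the person at its centre an arbitrary profile. Our inequality holds for every measure, because it limits how many different rough profiles one map can produce at once. It is related in spirit to the Schatten-norm bounds of Frank & Sabin (2017), but its proof is elementary.

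Section 2 describes the motivating design. Section 3 gives the model, the extremal examples, an estimator and the theorems. Section 4 discusses their scope. All proofs are in the Supplementary Materials that follow it.

## 2 Motivating Design

Lee et al. (2024) related depression among 35,283 participants in the Nurses' Health Study to a satellite vegetation index with values in $[0,1]$. They averaged one map of this index around each address at nine radii, and selected a buffer distance of 510m. They noted that denser exposure measurements may be needed.

We consider the limit of such refinement, in which the analyst knows the whole map and every address exactly. Ring or disc averages at finitely many radii are functions of these data, so our lower bounds also apply to them. A raster is a special case of the maps we allow.

## 3 Methods

### 3.1 Functional linear Cox regression model

Fix a bounded Borel set $\Omega\subset\mathbb R^2$ containing $[-\pi,\pi]^2$. A *design* is a pair $(G,\mu)$, where $G:\mathbb R^2\to[0,1]$ is a Borel map and $\mu$ is a probability measure on $\Omega$. With $\omega_\phi=(\cos\phi,\sin\phi)$, the exposure profile at address $u$ is

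$$X_u(s)=\frac1{2\pi}\int_0^{2\pi}G(u+s\omega_\phi)\,d\phi,\qquad s\in\mathcal S=[1,2].$$

A subject has address $U\sim\mu$, profile $X=X_U$ and covariates $Z\in\mathbb R^q$. Given $W=(U,Z)$, the event time $\tilde T$ has hazard

$$\lambda_0(t)e^{\eta},\qquad \eta=\langle X,\beta\rangle+\theta^TZ.\tag{1}$$

Here $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the $L^2$ inner product and norm. With censoring time $\tilde C$, let $T=\min(\tilde T,\tilde C)$ and $\Delta=I(\tilde T\le\tilde C)$. We observe $n$ independent copies of $(T,\Delta,U,Z)$, and $G$ is known.

Let $\mathcal D_1$ be the class of all designs. For $1<p\le\infty$, let $\mathcal D_p$ contain those for which $\mu$ has a density $\rho$ with $\|\rho\|_{L^p}\le2$.

Let $\mathcal H(r)$ be the Banach space of functions on $\mathcal S$ whose derivative of order $\lceil r\rceil-1$ is Hölder continuous with exponent $r-\lceil r\rceil+1$. Its usual norm is written $\|\cdot\|_{(r)}$.

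### 3.2 Two favourable designs

We use the Rudin–Shapiro signs $\epsilon_0,\epsilon_1,\ldots\in\{\pm1\}$. They satisfy (Rudin 1959)

$$\Big|\sum_{j<L}\epsilon_je^{ijy}\Big|\le5\sqrt L\qquad\text{for all }L\ge1,\ y\in\mathbb R.\tag{2}$$

For $b=0,1,\ldots$, put $M=2^b$ and $\mathcal T_b=\{M^2,\ldots,4M^2-1\}$. These blocks partition the positive integers. Let $\nu_b>0$ be weights with $\sum_b\nu_b\le1$.

**Striped design, for $2\le p\le\infty$.** Let $\mu$ be uniform on $[-\pi,\pi]^2$, and let

$$G(x)=\frac12+\frac1{30}\sum_b\nu_b2^{-b}\sum_{t\in\mathcal T_b}\epsilon_t\cos(tx_1).$$

By (2), $0\le G\le1$.

**Clustered design, for $1\le p<2$.** Write $t\in\mathcal T_b$ as $t=lM+j$, with $M\le l<4M$ and $0\le j<M$. Put $m_t=M+j$ and

$$\Phi_t(x)=\frac1{2\pi}\int_0^{2\pi}e^{im_t\phi+it\,x\cdot\omega_\phi}\,d\phi,\qquad F_b=\sum_{l=M}^{4M-1}\sum_{j=0}^{M-1}\epsilon_l\epsilon_j\Phi_{lM+j}.$$

Lemma 5 gives an absolute constant $A_0$ such that $|F_b|\le A_0$ on the annulus $1/2\le|x|\le5/2$. On this annulus set

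$$G=\frac12+\frac1{2A_0}\sum_b\nu_b\operatorname{Re}F_b,$$

and set $G=1/2$ elsewhere.

Let $B_b$ be the disc about the origin of radius $\min(1/2,A_12^{-b})$, where $A_1$ is the absolute constant in Lemma 6. The measure $\mu$ spreads mass $\nu_b|B_b|^{1-1/p}$ uniformly on each $B_b$, and spreads the remaining mass uniformly on $[-\pi,\pi]^2$. By the triangle inequality, its density has $L^p$ norm at most 2.

The idea of this design is as follows. Resolving $k$ coefficients requires at least $k$ distinguishable addresses. At spacing $1/k$, these fit in a disc of radius of order $k^{-1/2}$, and the map focuses its oscillations of wavelength $1/k$ on that disc.

### 3.3 Estimation algorithm

The estimator uses a bandwidth $h<1/8$ and a bound $D$ on $\|\beta\|_{(r)}$ and $|\theta|$. Write $\alpha=(\beta,\theta)\in\mathbb H=L^2(\mathcal S)\times\mathbb R^q$ and $\sigma(x)=\tanh(x/2)$.

Fix $\kappa\in C_c^\infty(0,1)$ with integral one and vanishing moments of orders $1,\ldots,\lceil r\rceil-1$. Put $\kappa_s(y)=h^{-1}\kappa(\pm(y-s)/h)$, with the plus sign when $s\le3/2$ and the minus sign otherwise. Taylor's theorem gives

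$$|\langle\kappa_s,g\rangle-g(s)|\le C h^r\|g\|_{(r)},\qquad s\in\mathcal S.\tag{3}$$

**Step 1.** Form two samples of $N=\lfloor n/4\rfloor$ pairs, using each subject at most once. In each pair, mark the second subject with a prime and define

$$Y=\Delta I(T<T')-\Delta'I(T'<T),\qquad V=|Y|\,(X-X',\,Z-Z').$$

**Step 2.** Put $\zeta=n^{-r/(2r+1)}$. Take a smallest $\zeta$-net, in the norm of $\mathbb H$, inside $\{\|\beta\|_{(r)}\le D,\ |\theta|\le D\}$. Let $\tilde\alpha=(\tilde\beta,\tilde\theta)$ minimize $\sum_i\{Y_i-\sigma(\langle V_i,\alpha'\rangle)\}^2$ over the net, using the first sample.

**Step 3.** For each $s$, use the second sample to find $\gamma\in\mathbb R^N$ minimizing

$$\mathcal Q_s(\gamma)=\Big\|\frac1N\sum_i\gamma_i\,\sigma'(\langle V_i,\tilde\alpha\rangle)V_i-(\kappa_s,0)\Big\|_{\mathbb H}^2+\frac1{N^2}\sum_i\gamma_i^2.$$

Then set

$$\hat\beta(s)=\langle\kappa_s,\tilde\beta\rangle+\frac1N\sum_i\gamma_i\{Y_i-\sigma(\langle V_i,\tilde\alpha\rangle)\}.$$

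**Step 4.** On the grid $\{1+jh\}\cap\mathcal S$, let $\tilde\delta$ be the last point where $|\hat\beta|>8^{-r}/2$. Let $\hat\delta$ be the first grid point at or after $\tilde\delta$ where $|\hat\beta|\le(L_0h)^r$, for a large constant $L_0$. If either point does not exist, set $\hat\delta=2$.

Step 1 removes the baseline hazard by the matched-pair argument of Holt & Prentice (1974). Step 3 follows the augmented minimax linear approach of Hirshberg & Wager (2021).

### 3.4 Assumptions and asymptotic results

Fix $r>2$, an end of follow-up $\tau$, and a constant $D$ that is sufficiently large in terms of $r$. Fix also $c_*>0$ small enough that the following assumptions can be met.

- **(A1)** $\|\beta\|_{(r)}\le D$ and $|\theta|\le D$.
- **(A2)** There is a buffer distance $\delta\in[5/4,7/4]$ such that $\beta=0$ on $[\delta,2]$ and $|\beta(s)|\ge(\delta-s)^r$ on $[\delta-1/4,\delta]$.
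- **(A3)** $\tilde T\perp\tilde C\mid W$, $\ \tilde C\le\tau$, $\ P(\tilde C=\tau\mid W)\ge c_*$, and $c_*\le\int_0^\tau\lambda_0<\infty$.
- **(A4)** $|Z|\le D$ and $E\{\operatorname{Var}(Z\mid U)\}\succeq c_*I$.

Assumption (A2) asks for the steepest order of vanishing that (A1) permits. It allows further null regions closer to the home.

For a design, define

$$R_n^\beta(G,\mu)=\inf\Big\{\varrho:\ \text{some estimator has }\sup P(\|\hat\beta-\beta\|>\varrho)\le0.05\Big\},$$

where the supremum is over all models (1) satisfying (A1)–(A4). Define $R_n^\delta(G,\mu)$ in the same way with $|\hat\delta-\delta|$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that do not depend on $n$ or on the design.

**Theorem 1 (Lower bounds for every design).** *Assume (A1)–(A4). Let $a=a_p$ if $p\in\{1,\infty\}$, and let $0<a<a_p$ if $1<p<\infty$. There is $c=c(r,\Omega,p,a)>0$ such that, for every $n$ and every $(G,\mu)\in\mathcal D_p$,*

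$$R_n^\beta(G,\mu)\ge c\,n^{-r/(2r+1+a)},\qquad R_n^\delta(G,\mu)\ge c\,n^{-1/(2r+1+a)}.$$

*These bounds remain true if everything except $\beta$ is known.*

**Theorem 2 (Attainability).** *Assume (A1)–(A4), let $1\le p\le\infty$, and use the design of Section 3.2. For all large $n$, the estimator of Section 3.3 gives $R_n^\beta\lesssim h^r$ and $R_n^\delta\lesssim h$ in each of the following cases.*

1. *$h=n^{-1/(2r+1+a_p)}$ and $\nu_b=\frac1{10}\min\{4^bh,(4^bh)^{-1}\}^{1/6}$.*
2. *$h=(n^{-1}\log^4n)^{1/(2r+1+a_p)}$ and $\nu_b=\frac14(1+b)^{-4/3}$. In this case the design does not depend on $n$.*

Together the two theorems give the following best-case rates. The first and last rows are exact up to constants.

| Address distribution | $\inf_{\mathcal D_p}R_n^\beta$ | $\inf_{\mathcal D_p}R_n^\delta$ |
|---|---|---|
| Arbitrary on $\Omega$ | $n^{-r/(2r+5/2)}$ | $n^{-1/(2r+5/2)}$ |
| $L^p$ bound, $1<p<2$ | $n^{-r/(2r+7/2-1/p)+o(1)}$ | $n^{-1/(2r+7/2-1/p)+o(1)}$ |
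| $L^p$ bound, $2\le p<\infty$ | $n^{-r/(2r+3)+o(1)}$ | $n^{-1/(2r+3)+o(1)}$ |
| $L^\infty$ bound | $n^{-r/(2r+3)}$ | $n^{-1/(2r+3)}$ |

The obstruction also applies to statements about a fixed coefficient function.

**Theorem 3 (Fixed coefficient functions).** *Fix a design in $\mathcal D_1$, a value of $\theta$, and a baseline hazard, censoring law and covariate law satisfying (A3)–(A4). For any sequence of estimators, the set of $\beta\in\mathcal H(r)$ at which*

$$\|\hat\beta_n-\beta\|=O_p(n^{-r/(2r+5/2)})$$

*is meagre in $\mathcal H(r)$. In particular, this rate fails on a dense set of coefficient functions.*

## 4 Discussion

Theorem 3 shows that no estimator has $L^2$ error $O_p(n^{-r/(2r+1)})$ throughout $\mathcal H(r)$, for any bounded map and any address distribution in a bounded region. Its proof perturbs $\beta$ only on $[5/4,3/2]$, so it also applies when the radii start at zero. The $L^2$ part of Theorem 1 of Lee et al. (2024) therefore cannot be a guarantee over $\mathcal H(r)$ for ring-averaged exposure. Four of their assumptions appear in a supplement that we have not seen, and we make no claim about those assumptions. Our results do not concern their bounds for $\theta$ or for the prediction seminorm.

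The constants in Theorem 1 depend on $\Omega$. The Nurses' Health Study covers a region far larger than its buffers, so we draw no numerical conclusion about that study. The designs and the estimator in Theorem 2 serve to prove sharpness. The maps are artificial, and the estimator needs complete profiles, known constants and a search over a large net. Determining the factor $n^{o(1)}$ for $1<p<\infty$ remains open.

## Supplementary Materials

Let $J_m$ be the Bessel function of order $m$, and put $Hg(t)=\int g(s)J_0(st)\,ds$. We repeatedly use the fact that the average of $e^{it\,x\cdot\omega}$ over the circle with centre $u$ and radius $s$ is $J_0(st)e^{it\,u\cdot\omega}$.

### S1 Trace-norm bounds for ring averages

For a design, we may set $G=0$ at distance more than 2 from $\Omega$ without changing the data. Then $\|G\|_{L^2}+\|G\|_{L^4}\lesssim1$.

Fix $y_0\in(1/2,1)$ and a function $\psi$ of Hölder smoothness $r$ on $\mathbb R$, supported in $[0,1]$, such that

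$$\int\psi=0,\quad|\psi|\le\tfrac12,\quad2y_0^r\ge\tfrac32,\quad 2(y_0-y)_+^r+\psi(y)\ge(1-y)^r\ \text{ on }[0,1].\tag{4}$$

To construct it, take $\psi(y)=2\chi_1(y)\{(1-y)_+^r-(y_0-y)_+^r\}-\iota\chi_0(y)$. Here $\chi_1$ is smooth, vanishes for $y\le1/4$ and equals one for $y\ge1/2$. The function $\chi_0\in C_c^\infty(0,1/2)$ has integral one, and $\iota$ is chosen so that $\int\psi=0$. The last inequality in (4) is immediate on $[1/2,1]$. The remaining requirements hold for $y_0$ close to one, since $\|\psi\|_\infty\to0$ as $y_0\uparrow1$.

For $k\ge1$, put $h=1/(4k)$ and $s_j=5/4+jh$. For $c\in\mathbb R^k$, define

$$g_c(s)=h^{-1/2}\sum_{j=1}^kc_j\,\psi\Big(\frac{s-s_{j-1}}h\Big),\qquad w_c(x)=\frac{g_c(|x|)}{2\pi|x|}.$$

Then $\langle X_u,g_c\rangle=G*w_c(u)=c^T\xi(u)$ for a bounded continuous vector function $\xi$. Put

$$\Gamma_k=\int\xi\xi^Td\mu,\qquad\mathcal N_k(G,\mu)=\operatorname{tr}\Gamma_k^{1/2}.$$

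These definitions make sense for any real $G\in L^2(\mathbb R^2)$ and any finite measure $\mu$. The quantity $\mathcal N_k$ is the trace norm of the operator $c\mapsto G*w_c$ from $\mathbb R^k$ to $L^2(\mu)$. It is therefore subadditive in $G$, and also subadditive when $\mu$ is split over disjoint sets.

**Lemma 1.** *For $-2\le z\le2$, we have $\int_0^\infty Hg_c(t)^2\,t^{1+z}\,dt\lesssim k^z|c|^2$.*

*Proof.* The Fourier transform of $w_c$ is radial with profile $Hg_c$. The case $z=2$ follows from Plancherel's theorem and $\|\nabla w_c\|\lesssim k|c|$.

Since $\int\psi=0$, the primitive $\Psi_c(s)=\int_0^sg_c$ is supported in $[5/4,3/2]$ and satisfies $\|\Psi_c\|\lesssim|c|/k$. Moreover,

$$w_c=\operatorname{div}\Big\{\frac{\Psi_c(|x|)\,x}{2\pi|x|^2}\Big\}.\tag{5}$$

This gives the case $z=-2$. Hölder's inequality gives the others. ∎

**Lemma 2.** *For every real $G\in L^2(\mathbb R^2)$ and every finite measure $\mu$,*

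$$\mathcal N_k(G,\mu)\lesssim k^{1/4}\,\|G\|\,\mu(\mathbb R^2)^{1/2}.$$

*Proof.* By scaling, assume that $\mu$ is a probability measure.

*Duality.* Put $f=(\Gamma_k^+)^{1/2}\xi$, where $\Gamma_k^+$ is the pseudoinverse. Then $\mathcal N_k=\int f^T\xi\,d\mu$, and

$$\int(c^Tf)^2d\mu\le|c|^2\ \text{ for all }c,\qquad\int|f|^2d\mu\le k.\tag{6}$$

Let $F(x)=\int w_{f(u)}(x-u)\,d\mu(u)$. Then $\mathcal N_k=\int GF\le\|G\|\|F\|$, so it suffices to prove $\|F\|^2\lesssim k^{1/2}$. We have

$$\|F\|^2=\iint f(u)^TK(|u-v|)f(v)\,d\mu(u)\,d\mu(v),$$

where the symmetric matrix $K(y)$ is defined by

$$c^TK(y)c'=w_c*w_{c'}(y,0)=\frac1{2\pi}\int_0^\infty Hg_c(t)\,Hg_{c'}(t)\,J_0(ty)\,t\,dt.$$

Both $|J_0(x)|$ and $|J_0'(x)|$ are $\lesssim\min(1,x^{-1/2})$. Cauchy–Schwarz and Lemma 1, with $z=0,-\frac12,1,\frac12$, give

$$\|K(y)\|_{\rm op}\lesssim(1+ky)^{-1/2},\qquad\|K'(y)\|_{\rm op}\lesssim k(1+ky)^{-1/2}.\tag{7}$$

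*One scale of distances.* Let $d_i=2^i/k$, $I_0=[0,d_1)$, and $I_i=[d_i,d_{i+1})$ for $i\ge1$. A continuously differentiable function $\varphi$ satisfies

$$\sup_{I}\varphi^2\le|I|^{-1}\int_I\varphi^2+2\int_I|\varphi\varphi'|.$$

Apply this to $\varphi(y)=c^TK(y)f(v)$ and integrate over $v$. By (6) and (7),

$$\int\sup_{y\in I_i}\{c^TK(y)f(v)\}^2d\mu(v)\le|I_i|^{-1}\int_{I_i}|Kc|^2+2\int_{I_i}|Kc|\,|K'c|\lesssim|c|^2,$$

uniformly in $i$. Let $\mu_i(u)$ be the mass of the open disc with centre $u$ and radius $d_i$. Taking $c=f(u)$ and using Cauchy–Schwarz, we obtain

$$\int_{|u-v|\in I_i}|f(u)^TK(|u-v|)f(v)|\,d\mu(v)\lesssim|f(u)|\,\mu_{i+1}(u)^{1/2}.\tag{8}$$

*Summing the scales.* Call $i\ge1$ *active at $u$* if $\mu_{i+2}(u)\ge2\mu_{i-1}(u)$. Suppose that $|u-v|\in I_i$ with $i\ge1$. The discs of radius $d_{i-1}$ about $u$ and $v$ are disjoint, and both lie within distance $d_{i+2}$ of either centre. Hence $i$ is active at the centre of the disc with the smaller mass.

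If $i<i'$ are active at $u$ and congruent modulo 3, then $\mu_{i'+2}(u)\ge2\mu_{i'-1}(u)\ge2\mu_{i+2}(u)$. All masses are at most one, so

$$\sum_{i\text{ active at }u}\mu_{i+2}(u)^{1/2}\le\frac3{1-2^{-1/2}}.$$

The integrand in $\|F\|^2$ is symmetric in $u$ and $v$. We may therefore charge each pair with $i\ge1$ to a point at which its scale is active. By (8) and (6),

$$\|F\|^2\lesssim\int|f(u)|\Big\{1+\sum_{i\text{ active at }u}\mu_{i+1}(u)^{1/2}\Big\}d\mu(u)\lesssim\int|f|\,d\mu\le k^{1/2}.\qquad∎$$

**Lemma 3.** *With $p$ and $a$ as in Theorem 1, $\mathcal N_k(G,\mu)\lesssim k^{1-a/2}$ uniformly over $\mathcal D_p$.*

*Proof.* The case $p=1$ is Lemma 2.

Let $\mathcal C_z$ be the Fourier multiplier on $\mathbb R^2$ with symbol $\cos(z|\cdot|)$. Thus $\mathcal C_zG$ solves the wave equation with initial position $G$ and zero initial velocity. The formula $J_0(st)=\frac2\pi\int_0^s\cos(zt)(s^2-z^2)^{-1/2}dz$ gives

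$$Hg_c(t)=\int_0^2g_c^\sharp(z)\cos(zt)\,dz,\qquad g_c^\sharp(z)=\frac2\pi\int_z^2\frac{g_c(s)\,ds}{\sqrt{s^2-z^2}}.$$

Hence $G*w_c=\int_0^2g_c^\sharp(z)\,\mathcal C_zG\,dz$. Plancherel's theorem for the cosine transform and Lemma 1 give $\|g_c^\sharp\|^2\lesssim|c|^2/k$. Consequently,

$$|\xi(u)|^2\lesssim k^{-1}\int_0^2|\mathcal C_zG(u)|^2dz\quad\text{for almost every }u.\tag{9}$$

Also $\mathcal N_k^2\le k\int|\xi|^2d\mu$. Since $\|\mathcal C_zG\|\le\|G\|$, we get $\mathcal N_k\lesssim1$ when $p=\infty$.

For the remaining cases we use the local smoothing theorem of Guth et al. (2020, Theorem 1.2) at exponent 4. It states that, for every $\varepsilon>0$,

$$\|\mathcal C_zf(u)\|_{L^4(\mathbb R^2\times[1,2])}\le C_\varepsilon\|f\|_{W^{\varepsilon,4}}.$$

For $\varepsilon<1$, the Sobolev norm on the right is $\lesssim\|f\|_{L^4}^{1-\varepsilon}\|f\|_{W^{1,4}}^\varepsilon$.

Let $G_0$ be a mollification of $G$ at scale $k^{-2}$, so that $\|G_0\|_{W^{1,4}}\lesssim k^2$. Replacing $G$ by $G_0$ changes $\xi(u)$ by $O(1/k)$ in Euclidean norm, because

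$$|(G-G_0)*w_c|\lesssim k^{-2}\|G\|\,\|\nabla w_c\|\lesssim|c|/k.$$

For dyadic $y\le1$, apply local smoothing to $G_0(y\,\cdot)$ and rescale. This gives $\|\mathcal C_zG_0\|_{L^4(\mathbb R^2\times[y,2y])}\lesssim y^{1/4}k^{2\varepsilon}$. Sum over $y$, apply (9) to $G_0$, and use Cauchy–Schwarz. For every $\rho\ge0$ supported in $\Omega$, we obtain

$$\mathcal N_k(G,\rho\,du)\lesssim k^{2\varepsilon}\|\rho\|_{L^2}^{1/2}.\tag{10}$$

This covers $2\le p<\infty$.

For $1<p<2$, write $\rho=\rho_1+\rho_2$ with $\rho_1=\rho\,I(\rho\le k^{1/p})$. Then $\|\rho_1\|_{L^2}^2\lesssim k^{2/p-1}$ and $\|\rho_2\|_{L^1}\lesssim k^{1/p-1}$. Applying (10) to $\rho_1$ and Lemma 2 to $\rho_2$ gives

$$\mathcal N_k\lesssim k^{1/(2p)-1/4+2\varepsilon}=k^{1-a_p/2+2\varepsilon}.\qquad∎$$

### S2 Proof of Theorem 1

Fix every part of the model except $\beta$, and let $P_\beta$ be the law of the sample. With $\Lambda_0(t)=\int_0^t\lambda_0$, the part of one subject's log likelihood that depends on $\beta$ is $\Delta\eta-\Lambda_0(T)e^\eta$. Also $E\{\Lambda_0(T)e^\eta\mid W\}=E(\Delta\mid W)$. For $\|g\|_\infty\le1$, it follows that

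$$\mathrm{KL}(P_\beta,P_{\beta+g})=nE\big[\Delta\{e^{\langle X,g\rangle}-1-\langle X,g\rangle\}\big]\le nE\langle X,g\rangle^2.\tag{11}$$

Keep the notation of S1, and put

$$\Sigma=nh^{2r+1}\Gamma_k,\qquad\mathcal L=\log\det(I+\Sigma).$$

For $g=h^{r+1/2}g_c$, the right side of (11) equals $c^T\Sigma c$. Since the bumps do not overlap, $\|h^{r+1/2}g_c\|_{(r)}\le C_\psi\max_j|c_j|$. Since $\log(1+x)\le\sqrt x$,

$$\mathcal L\le(nh^{2r+1})^{1/2}\mathcal N_k.\tag{12}$$

The next lemma uses the standard methods of Fano and Le Cam (see Tsybakov 2009).

**Lemma 4.** *Suppose that $k\ge20$ and $\mathcal L\le k/100$.*

*(i) Let $\beta^\circ\in\mathcal H(r)$ and $0<\varepsilon\le1$, and put $\beta_c=\beta^\circ+\varepsilon h^{r+1/2}g_c$. For every estimator there is $c\in\{\pm1\}^k$ such that*

$$P_{\beta_c}\big(\|\hat\beta-\beta_c\|>\varepsilon\|\psi\|h^r/4\big)\ge1/2.$$

*(ii) $R_n^\delta\ge(1-y_0)h/2$.*

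*Proof.* (i) Draw $c$ uniformly from $\{\pm1\}^k$. Introduce an auxiliary variable $O$, equal to $\Sigma^{1/2}c$ plus an independent standard normal vector. The Gaussian maximum entropy inequality bounds the mutual information by $\mathrm I(c;O)\le\mathcal L/2$.

Let $c'$ be a conditionally independent copy of $c$ given $O$. Convexity of the divergence and (11) give

$$\mathrm I(c;\text{data}\mid O)\le E\,(c-c')^T\Sigma(c-c')\le2\operatorname{tr}\{\Sigma(I+\Sigma)^{-1}\}\le2\mathcal L.$$

For the middle inequality, note that the expectation is twice the smallest mean squared error for predicting $\Sigma^{1/2}c$ from $O$, and that the trace is the error of the best linear predictor. Thus $\mathrm I(c;\text{data})\le5\mathcal L/2\le k/40$.

By Hoeffding's inequality, a Hamming ball of radius $k/4$ has probability at most $e^{-k/8}$. By Fano's inequality, any estimate $\hat c$ lies within Hamming distance $k/4$ of $c$ with probability at most

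$$\frac{k/40+\log2}{k/8}\le\frac12.$$

Choose $\hat c$ to minimize $\|\hat\beta-\beta_{\hat c}\|$. Each differing coordinate contributes $4\varepsilon^2h^{2r+1}\|\psi\|^2$ to $\|\beta_{\hat c}-\beta_c\|^2$. Therefore $\|\hat\beta-\beta_c\|\le\varepsilon\|\psi\|h^r/4$ forces the Hamming distance to be at most $k/4$. This proves (i).

(ii) The ratio of the $j$th to the $(j-1)$th leading principal minor of $I+\Sigma$ equals

$$\min\{|c|^2+c^T\Sigma c:\ c_j=1,\ c_l=0\text{ for }l>j\}.$$

These $k$ ratios have product $e^{\mathcal L}$, so one of them is at most $e^{0.01}$. For that $j$, the minimizer satisfies $\max_l|c_l|\le1$ and $c^T\Sigma c\le0.02$. Define

$$\delta_0=s_{j-1}+y_0h,\qquad\delta_1=s_j,\qquad\beta^{(0)}(s)=2(\delta_0-s)_+^r,\qquad\beta^{(1)}=\beta^{(0)}+h^{r+1/2}g_c.$$

Both functions satisfy (A1) when $D$ is large, and $\beta^{(0)}$ satisfies (A2) with $\delta_0$.

The function $\beta^{(1)}$ vanishes on $[\delta_1,2]$. Put $y=(s-s_{j-1})/h$. For $0\le y\le1$, (4) gives $\beta^{(1)}(s)\ge h^r(1-y)^r=(\delta_1-s)^r$. For $y<0$, we have $y_0-y\ge y_0(1-y)$, and hence

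$$h^{-r}\beta^{(1)}(s)\ge\tfrac32(1-y)^r-\tfrac12\ge(1-y)^r.$$

So $\beta^{(1)}$ satisfies (A2) with $\delta_1$.

By (11) and Pinsker's inequality, the two laws are within $0.1$ in total variation. For any $\varrho<(\delta_1-\delta_0)/2$, every estimator therefore errs by more than $\varrho$ with probability at least $0.45$ under one of them. ∎

To prove Theorem 1, take $k=\lceil Cn^{1/(2r+1+a)}\rceil$. Lemma 3 and (12) give $\mathcal L\lesssim k(nk^{-2r-1-a})^{1/2}$. Hence Lemma 4 applies once $C$ is large, uniformly over $\mathcal D_p$. Part (ii) gives the bound on $R_n^\delta$. For $R_n^\beta$, use part (i) with $\varepsilon=1$ and $\beta^\circ(s)=2(7/4-s)_+^r$. The perturbations vanish on $[3/2,2]$, so every $\beta_c$ satisfies (A1) and (A2). ∎

### S3 Proof of Theorem 2

In this section $h$ is the bandwidth in Theorem 2, and $a=a_p\in[3/2,2]$. We first show that the clustered map is bounded and that its components can be distinguished on the small discs.

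**Lemma 5.** *There is an absolute constant $A_0$ such that $|F_b(x)|\le A_0$ for all $b$ and all $x$ with $1/2\le|x|\le5/2$.*

*Proof.* Put $z(\phi)=x\cdot\omega_\phi$. The double sum defining $F_b$ factorizes, so that

$$F_b(x)=\frac1{2\pi}\int_0^{2\pi}\Theta(\phi)\,Q(z(\phi))\,d\phi,$$

where

$$\Theta(\phi)=e^{iM\phi}\sum_{j<M}\epsilon_je^{ij\{\phi+z(\phi)\}},\qquad Q(z)=\sum_{l=M}^{4M-1}\epsilon_le^{ilMz}.$$

Let $Q_2(z)=-\sum_l\epsilon_l(lM)^{-2}e^{ilMz}$, so that $Q_2''=Q$. By (2) and summation by parts,

$$|\Theta^{(m)}|\lesssim M^{1/2+m}\quad(m=0,1,2),\qquad|Q|\lesssim M^{1/2},\qquad|Q_2|\lesssim M^{-7/2}.$$

Let $d(\phi)$ be the distance on the circle from $\phi$ to the two zeros of $z'$. Then $|z'|\asymp d$. Using a smooth cutoff at scale $1/M$, write $\Theta=\Theta_0+\Theta_1$, with $\Theta_0$ supported where $d\le1/M$ and $\Theta_1$ supported where $d\ge1/(2M)$. Both parts obey the same derivative bounds as $\Theta$.

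The contribution of $\Theta_0$ is $\lesssim M^{1/2}M^{1/2}M^{-1}=1$. For $\Theta_1$, put $\mathsf Lf=(f/z')'$. On its support $1/d\lesssim M$, so $|\mathsf L^2\Theta_1|\lesssim M^{5/2}d^{-2}$. Two integrations by parts give

$$\Big|\int\Theta_1\,Q(z)\,d\phi\Big|=\Big|\int(\mathsf L^2\Theta_1)\,Q_2(z)\,d\phi\Big|\lesssim M^{-1}\int_{d\ge1/(2M)}d(\phi)^{-2}\,d\phi\lesssim1.\qquad∎$$

**Lemma 6.** *For a suitable absolute constant $A_1$, all $b$ and all complex $c_t$,*

$$\frac1{|B_b|}\int_{B_b}\Big|\sum_{t\in\mathcal T_b}c_t\Phi_t\Big|^2\gtrsim\frac1M\sum_{t\in\mathcal T_b}|c_t|^2.$$

*Proof.* In polar coordinates, $\Phi_t(y\omega_\phi)=i^{m_t}J_{m_t}(ty)e^{im_t\phi}$. Terms with different $m_t$ are therefore orthogonal on $B_b$. It suffices to treat the terms with a common value $m_t=m$. Their frequencies $t$ differ by multiples of $M$.

We use a band-limited minorant, as in Ingham (1936). Choose a nonzero real radial Schwartz function $\chi$ with $|\chi|\le1$, whose Fourier transform is supported in the open disc of radius $1/2$. Put

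$$\varphi(x)=(1-|x|^2/A_1^2)\chi(x)^2\le I(|x|\le A_1).$$

Then $\hat\varphi$ is supported in the open unit disc. Since $\chi$ is radial and analytic, it does not vanish identically on any line. By compactness, we can fix $A_1$ so large that $\int\varphi(x_1,y)\,dx_1\gtrsim1$ for all $|y|\le2$.

From the definition of $\Phi_t$,

$$\int\Phi_t\overline{\Phi_{t'}}\,\varphi(Mx)\,dx=\frac1{4\pi^2M^2}\iint e^{im(\phi-\phi')}\,\hat\varphi\Big(\frac{t'\omega_{\phi'}-t\omega_\phi}M\Big)d\phi\,d\phi'.$$

This is zero for $t\ne t'$, since $|t-t'|\ge M$. For $t=t'$, put $y=mM/t\in[1/4,2]$ and substitute $\phi-\phi'=Mz/t$. The expression becomes

$$\frac1{2\pi Mt}\int_{|z|\le\pi t/M}e^{iyz}\,\hat\varphi\Big(0,\frac{2t}M\sin\frac{Mz}{2t}\Big)dz=\frac1{Mt}\Big\{\int\varphi(x_1,y)\,dx_1+o(1)\Big\}.$$

The equality follows from Fourier inversion. The error is uniform as $M\to\infty$, because the integrand vanishes for $|z|\ge\pi/2$ and $t/M\ge M$.

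For large $b$, the integral over $B_b$ is therefore $\gtrsim M^{-3}\sum|c_t|^2$. Dividing by $|B_b|\asymp M^{-2}$ proves the claim for these $b$. For each of the finitely many remaining $b$, the $\Phi_t$ are nonzero analytic eigenfunctions of the Laplacian with distinct eigenvalues. They are linearly independent on $B_b$, which suffices. ∎

**Lemma 7.** *In both cases of Theorem 2, for all $s\in\mathcal S$ and $g\in L^2(\mathcal S)$,*

$$\langle\kappa_s,g\rangle^2\lesssim nh^{2r}\operatorname{Var}\langle X,g\rangle.$$

*Proof.* We first claim that

$$\operatorname{Var}\langle X,g\rangle\gtrsim\sum_b\nu_b^3\sum_{t\in\mathcal T_b}t^{1-a}Hg(t)^2.\tag{13}$$

In the striped design, orthogonality of the cosines shows that the variance is a constant multiple of $\sum_b\nu_b^24^{-b}\sum_{t\in\mathcal T_b}Hg(t)^2$. This gives (13) with $a=2$.

In the clustered design, every ring about a point with $|u|\le1/2$ stays in the annulus. Hence

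$$\langle X_u,g\rangle=\frac12\int g+\frac1{2A_0}\sum_b\nu_b\operatorname{Re}\sum_{t\in\mathcal T_b}\pm Hg(t)\Phi_t(u),$$

and the sum over $b$ converges uniformly by Lemma 5. Block $b$ involves only angular frequencies in $[2^b,2^{b+1})$. On any disc about the origin, the real parts of the blocks are therefore orthogonal and have mean zero. Taking the real part halves the mean square of a block.

By Lemma 6, the variance under the uniform law on $B_b$ is $\gtrsim\nu_b^2M^{-1}\sum_{t\in\mathcal T_b}Hg(t)^2$. This component of $\mu$ has mass $\asymp\nu_bM^{-2+2/p}$. The variance under a mixture is at least the weighted sum of the component variances. Since $M^{-3+2/p}\asymp t^{1-a}$ on $\mathcal T_b$, (13) follows.

We next expand $\kappa_s$ in a Schlömilch series (cf. Watson 1944, Chapter 19). Fourier inversion of the radial function $\kappa_s(|x|)$ gives

$$\kappa_s(y)=\int_0^\infty\kappa^\flat(t)J_0(yt)\,t\,dt,\qquad\kappa^\flat(t)=\int\kappa_s(y)J_0(yt)\,y\,dy.$$

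Plancherel's theorem gives $\int\kappa^\flat(t)^2t^{1+j}dt\lesssim h^{-1-j}$ for $j=0,4$. By Hölder's inequality, the same holds for $j=1,3$. Thus the even function $f(z)=\int_0^\infty\kappa^\flat(t)\cos(zt)\,t\,dt$ satisfies

$$\|f\|^2+h^2\|f'\|^2\lesssim h^{-2},\qquad\frac1{2\pi}\int_0^{2\pi}f(y\cos\phi)\,d\phi=\kappa_s(y).$$

Multiply $f$ by a fixed smooth even cutoff that equals one on $[-2,2]$ and is supported in $(-3,3)$. Then subtract a multiple of a fixed smooth even bump supported in $2<|z|<3$, so that the integral becomes zero. The norm bound is preserved, and so is the identity for $y\le2$.

The resulting function has an absolutely convergent expansion $\sum_{t\ge1}c_t\cos(tz)$ on $[-\pi,\pi]$, with $\sum c_t^2(1+th)^2\lesssim h^{-2}$. It follows that $\kappa_s(y)=\sum_tc_tJ_0(ty)$ on $\mathcal S$. By Cauchy–Schwarz,

$$\langle\kappa_s,g\rangle^2\lesssim h^{-2}\sum_{t\ge1}(1+th)^{-2}Hg(t)^2.\tag{14}$$

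It remains to compare the weights in (13) and (14). In case 1, since $3/2\le a\le2$, every $t\in\mathcal T_b$ satisfies

$$\nu_b^3t^{1-a}\asymp h^{a-1}(th)^{1-a}\min\{th,(th)^{-1}\}^{1/2}\gtrsim h^{a-1}(1+th)^{-2}.$$

In case 2,

$$\nu_b^3t^{1-a}\asymp t^{1-a}\log^{-4}(2+t)\gtrsim h^{a-1}(\log n)^{-4}(1+th)^{-2}.$$

The lemma follows, because $nh^{2r}$ equals $h^{-1-a}$ in case 1 and $h^{-1-a}\log^4n$ in case 2. ∎

**Lemma 8.** *Uniformly over (A1)–(A4), there is an event $\mathcal E$ with $P(\mathcal E)\to1$ such that*

$$\sup_{s\in\mathcal S}E\big[\{\hat\beta(s)-\beta(s)\}^2I_{\mathcal E}\big]\lesssim h^{2r}.$$

*Proof. The pairs.* By (A3),

$$P(Y=1\mid W,W')=e^\eta\int_0^\tau\lambda_0(t)P(T>t\mid W)P(T'>t\mid W')\,dt.$$

The same formula with $e^{\eta'}$ in place of $e^\eta$ holds for $Y=-1$. Thus $E(Y\mid W,W',|Y|)=|Y|\sigma(\eta-\eta')$. Since $\sigma(0)=0$, this gives

$$E(Y\mid V)=\sigma(\langle V,\alpha\rangle).$$

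The vector $V$ is bounded, so $\sigma'$ is bounded above and away from zero on the relevant range.

If $\tilde C=\tilde C'=\tau$ and $\tilde T<\tau$, then $Y\ne0$ almost surely. Hence $P(Y\ne0\mid W,W')\gtrsim1$. For $e=(g,\vartheta)\in\mathbb H$, it follows that

$$\|e\|_V^2:=E\langle V,e\rangle^2\gtrsim\operatorname{Var}(\langle X,g\rangle+\vartheta^TZ)\gtrsim\operatorname{Var}\langle X,g\rangle+|\vartheta|^2.\tag{15}$$

For the last step, conditioning on $U$ shows that the middle variance is at least $c_*|\vartheta|^2$. Boundedness of $Z$ then controls $\operatorname{Var}\langle X,g\rangle$.

*The initial estimate.* At a net point $\alpha'$, the excess squared loss over $\alpha$ is bounded. Its mean is $\asymp\|\alpha'-\alpha\|_V^2$, and its variance is at most a constant times its mean. The logarithm of the size of the net is $\lesssim\zeta^{-1/r}=n\zeta^2$ (Kolmogorov & Tikhomirov 1959).

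Apply Bernstein's inequality and a union bound. With probability tending to one, each empirical excess loss differs from its mean by at most half that mean plus $C\zeta^2$. Comparing $\tilde\alpha$ with the net point nearest $\alpha$ shows that $e=\alpha-\tilde\alpha$ satisfies $\|e\|_V\lesssim\zeta$ on this event.

On the same event, (3), (15) and Lemma 7 give

$$\|e\|_{\mathbb H}^2\lesssim h^{2r}+nh^{2r}\zeta^2+\zeta^2\lesssim nh^{2r}\zeta^2.$$

Conditionally on such a first sample, the second sample satisfies

$$E\sum_i\langle V_i,e\rangle^4\lesssim n\|e\|_{\mathbb H}^2\|e\|_V^2\lesssim n^2h^{2r}\zeta^4=h^{2r}n^{2/(2r+1)}.$$

This tends to zero, because $h\le(n^{-1}\log^4n)^{1/(2r+3)}$ for large $n$ and $r(2r+1)>2r+3$. Let $\mathcal E$ be the event that the first sample is as above and $\sum_i\langle V_i,e\rangle^4\le1$. Then $P(\mathcal E)\to1$.

*The correction.* Put $\dot V=\sigma'(\langle V,\tilde\alpha\rangle)V$. Taylor's theorem gives

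$$\begin{aligned}\hat\beta(s)-\langle\kappa_s,\beta\rangle={}&\frac1N\sum_i\gamma_i\{Y_i-\sigma(\langle V_i,\alpha\rangle)\}+\Big\langle\frac1N\sum_i\gamma_i\dot V_i-(\kappa_s,0),\,e\Big\rangle\\&+O\Big(\frac1N\sum_i|\gamma_i|\langle V_i,e\rangle^2\Big).\end{aligned}$$

Condition on the first sample and on the $V_i$. These determine $\gamma$ and $\mathcal E$. The first term has conditional second moment at most $\min\mathcal Q_s$. By Cauchy–Schwarz and boundedness of $e$, the squares of the other two terms are $\lesssim\min\mathcal Q_s$ on $\mathcal E$.

To bound this minimum, condition on the first sample only. By Lemma 7 and (15), the map

$$\langle\dot V,(g,\vartheta)\rangle\longmapsto\langle\kappa_s,g\rangle$$

is a well-defined linear functional on a subspace of $L^2(P_V)$, with squared norm $\lesssim nh^{2r}$. The Riesz representation theorem gives a function $\gamma^*(V)$ with

$$E\{\gamma^*(V)\dot V\}=(\kappa_s,0),\qquad E\gamma^*(V)^2\lesssim nh^{2r}.$$

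Use the weights $\gamma^*(V_i)$ in $\mathcal Q_s$. Since the $V_i$ are independent and bounded,

$$E\min\mathcal Q_s\lesssim N^{-1}E\gamma^*(V)^2\lesssim h^{2r}.$$

Together with (3), this proves the lemma. ∎

We now complete the proof of Theorem 2. Lemma 8, Fubini's theorem and Markov's inequality give $R_n^\beta\lesssim h^r$.

For the buffer distance, Chebyshev's inequality shows that $|\hat\beta-\beta|\le8^{-r}/2$ at every grid point, except with probability $P(\mathcal E^c)+O(h^{2r-1})$. By (A2), some grid point in $[\delta-1/4,\delta-1/8)$ has $|\beta|>8^{-r}$. Hence $\tilde\delta\in[\delta-1/4,\delta)$ with probability tending to one.

On $\mathcal E$, the first grid point at or after $\delta$ fails the test $|\hat\beta|\le(L_0h)^r$ with probability $O(L_0^{-2r})$. A grid point $s\in[\delta-1/4,\delta-2L_0h]$ passes the test only if $|\hat\beta(s)-\beta(s)|\ge(\delta-s)^r/2$. On $\mathcal E$, the probability that any such point passes is

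$$\lesssim\sum_{j\ge0}(2L_0+j)^{-2r}\lesssim L_0^{1-2r}.$$

For a large constant $L_0$ and all large $n$, we conclude that $|\hat\delta-\delta|\le2L_0h$ with probability at least $0.95$. ∎

### S4 Proof of Theorem 3

We return to the notation of S1 and S2. We first show that a fixed design satisfies

$$\mathcal N_k(G,\mu)=o(k^{1/4}).\tag{16}$$

If $G_1\in C_c^\infty(\mathbb R^2)$, then (5) gives $|G_1*w_c|\lesssim\|\nabla G_1\|\,|c|/k$. Hence $\mathcal N_k(G_1,\mu)=O(k^{-1/2})$. Such functions are dense in $L^2$, so (16) follows from Lemma 2 applied to $G-G_1$.

Put $\varrho_n=n^{-r/(2r+5/2)}$. For each positive integer $L$, let

$$E_L=\big\{\beta\in\mathcal H(r):\ P_\beta(\|\hat\beta_n-\beta\|>L\varrho_n)\le1/4\ \text{ for all }n\ge L\big\}.$$

Every $\beta$ at which the error is $O_p(\varrho_n)$ belongs to some $E_L$. For fixed $n$, (11) shows that $P_\beta$ is continuous in total variation. By Fatou's lemma, the displayed probability is then lower semicontinuous in $\beta$. Thus $E_L$ is closed.

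Take any ball in $\mathcal H(r)$, with centre $\beta^\circ$. For a small fixed $\varepsilon$, it contains all the functions $\beta_c$ of Lemma 4(i), for every $k$. Choose $k=\lceil c'n^{1/(2r+5/2)}\rceil$, with $c'>0$ so small that $\varepsilon\|\psi\|h^r/4\ge L\varrho_n$ for large $n$. By (12) and (16), $\mathcal L=o(k)$. For large $n$, Lemma 4(i) therefore gives a point of the ball outside $E_L$.

Each $E_L$ is thus nowhere dense, and their union is meagre. Its complement is dense by Baire's theorem. ∎
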